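# An Orthonormal Basis Generated by One Radial Basis Function, and the Limits of Exact Wavelet Discretization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when the hidden nodes of an RBF (radial-basis-function) network can form an orthonormal basis or a tight frame of $L^2(\mathbb R^r)$, $r\ge2$, with arbitrary centroids and smoothing factors. First, a single band-limited radial kernel is constructed whose translates and dilates contain an orthonormal basis. Next, every tight frame of radial functions is shown to contain a positive cubature formula at almost every frequency. It follows that a radial kernel generating an orthonormal basis can be neither integrable nor an admissible wavelet. Finally, the density of centroids needed by a radial tight frame is bounded below through the linear programming bound for sphere packing. This lower bound exceeds the Nyquist density by a factor exponential in $r$, and it is attained for $r=8$ and $r=24$.

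## I. Introduction

The RBF networks of the class $S_1(K)$ studied in [1]-[3] are the finite linear combinations of the hidden nodes

$$K_{z,\sigma}(x)=\sigma^{-r/2}K\Big(\frac{x-z}{\sigma}\Big),\qquad z\in\mathbb R^r,\ \sigma>0,$$

with centroids $z$ and smoothing factors $\sigma$. Let $K\in L^2(\mathbb R^r)$ be radial, with $\hat K(\xi)=\eta(|\xi|)$. It is called *admissible* if $0<c_K=\int_0^\infty\eta(t)^2dt/t<\infty$. For such kernels, Park [1] proves the representation

$$f=\frac1{c_K}\int_0^\infty\!\!\int_{\mathbb R^r}\langle f,K_{z,\sigma}\rangle K_{z,\sigma}\,dz\,\frac{d\sigma}{\sigma^{r+1}}\tag{1}$$

as a limit in the mean. He asks how it should be discretized, and how the error depends on the number of nodes.

An exact discretization of (1) with positive weights is a tight frame of weighted nodes. The ideal outcome is an orthonormal basis, for then the weights of the network are inner products and the error of every truncation is known exactly. For $r=1$, a translate of Meyer's wavelet is an even kernel that achieves this. We prove the following for $r\ge2$.

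- **One radial kernel suffices for an orthonormal basis** (Theorem 1, section III). The tools for the construction are collected in section II.
- **Such a kernel is never admissible and never integrable** (Theorem 3, section IV). In fact no orthonormal basis of radial functions, whatever their shapes, contains even one admissible member. This follows from a structure theorem for radial tight frames (Theorem 2) that assumes no decay, smoothness or lattice structure.
- **Exact discretization of (1) is constrained by sphere packing**, and with positive weights it is impossible for the Mexican hat (Theorem 4, section IV).

Radial tight frames have been built from band-limited kernels sampled on lattices [4], [5]. In [6], which is the closest earlier work known to us, isotropic multiresolution analyses are characterized, and it is shown that no compactly supported isotropic refinable function exists in several dimensions. That result concerns lattice translates satisfying a refinement equation. In [7], orthonormal radial wavelets are constructed with a generalized translation, but they span only the functions that are radial about the origin. In [8], every bounded continuous frame, and hence (1), is shown to contain a discrete frame, which need not be tight. A relative of Theorem 3 is the absence of orthogonal bases of exponentials on a ball [9].

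Some ideas used below come from elsewhere. Building one generator by successive small corrections follows Olevskii [10]. Lemma 9 is a lattice-free counterpart of the classical equations for tight wavelet frames [11]. Bounding the size of a cubature formula by linear programming goes back to [12]; see also [13], [14].

Throughout, $r\ge2$, kernels and frame elements are real-valued, and $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. The *spectrum* of $f$ is the support of $\hat f$. The open ball of radius $\rho$ about $0$ is $B_\rho$, and $|B_\rho|$ is its volume. We write $[z,\eta]$ for the function with Fourier transform $\eta(|\xi|)e^{-2\pi iz\cdot\xi}$, and call every such function *radial*. With $D_\sigma\eta(\rho)=\sigma^{r/2}\eta(\sigma\rho)$, the nodes of $K=[0,\eta]$ are $K_{z,\sigma}=[z,D_\sigma\eta]$. A countable family $\{\psi_j\}$ is a *Parseval frame* if $\sum_j|\langle f,\psi_j\rangle|^2=\|f\|_2^2$ for all $f\in L^2(\mathbb R^r)$.

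## II. Systems of radial functions

The basis will be built finitely many nodes at a time, and the nodes already chosen must always remain part of some radial tight frame. This section develops a calculus for that property.

For a compact interval $I\subset(0,\infty)$, let $H_I$ be the real Sobolev space $H^1_0(I)$ with norm $\|\eta\|_*^2=\int(\eta^2+\eta'^2)$. Its elements, extended by zero, are called *profiles*. They satisfy $|\eta(\rho)|\le\|\eta\|_*$ and $|\eta(\rho)-\eta(\rho')|\le|\rho-\rho'|^{1/2}\|\eta\|_*$.

A *system* is a countable family $\mathcal A=\{[z_j,\eta_j]\}$, with repetitions allowed, such that all $\eta_j$ lie in one $H_I$ and

$$\Big\|\sum_{z_j\in Q}u_j\eta_j\Big\|_*\le C\|u\|_{\ell^2}\quad\text{for all }u\in\ell^2\text{ and all unit cubes }Q.\tag{2}$$

Its dilate is $D_\lambda\mathcal A=\{[\lambda z_j,D_\lambda\eta_j]\}$. We attach to it the measures

$$\mu^{\mathcal A}_{\rho,\rho'}=\sum_j\eta_j(\rho)\eta_j(\rho')\,\delta_{z_j}.$$

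By (2), their restrictions to unit cubes are uniformly bounded in total variation and uniformly continuous in $(\rho,\rho')$.

For a difference $\mu$ of two such families of measures, write $\mu\sim c$ if there are $\delta>0$ and a function $k$ with $k(\rho,\rho)=c(\rho)$ such that, for all $\rho,\rho'>0$, the Fourier transform of $\mu_{\rho,\rho'}-k(\rho,\rho')\,dz$ vanishes on

$$\{\omega:\ |\rho-\rho'|-\delta<|\omega|<\rho+\rho'+\delta\}.\tag{3}$$

This relation is additive. For $|\rho-\rho'|<\delta$ the set (3) contains $B_\delta$, so $k$ is determined by $\mu$ and is uniformly continuous there.

A system $\mathcal A$ is *exact*, with *symbol* $c$, if $\mu^{\mathcal A}\sim c$.

**Lemma 1:** If $\{\psi_j\}$ is exact with symbol $c$, then $\sum_j|\langle f,\psi_j\rangle|^2=\int c(|\xi|)|\hat f(\xi)|^2d\xi$ for all $f\in L^2$.

*Proof:* Let $F\ge0$ be a Schwartz function with $F(0)=1$ and spectrum in $B_\delta$. Since $||\xi|-|\xi'||\le|\xi-\xi'|\le|\xi|+|\xi'|$, condition (3) gives

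$$\sum_jF(z_j)|\langle f,\psi_j\rangle|^2=\iint\hat f(\xi)\overline{\hat f(\xi')}\,k(|\xi|,|\xi'|)\,\hat F(\xi'-\xi)\,d\xi\,d\xi'.$$

Replace $F$ by $F(\varepsilon\,\cdot)$ and let $\varepsilon\to0$. The right side tends to the stated integral. On the left, apply Fatou's lemma and then dominated convergence. □

Define $d(\mathcal A,\mathcal B)$ as the infimum of the $\tau\ge0$ for which some system $\mathcal C$ satisfies $\mu^{\mathcal A\cup\mathcal C}-\mu^{\mathcal B}\sim c$ with $c\le\tau$. The *level* of $\mathcal A$ is $\ell(\mathcal A)=d(\mathcal A,\emptyset)$. Thus $\ell(\mathcal A)<1$ means that $\mathcal A$ lies in an exact system whose symbol has supremum less than $1$. By Lemma 1, the Gram matrix of $\mathcal A$ is at most $\ell(\mathcal A)$ times the identity. We shall use the following rules.

**(R1)** The function $d$ satisfies the triangle inequality and is invariant under translations and dilations. It does not increase when the same system is adjoined to both arguments. It vanishes if $\mathcal A\subset\mathcal B$ or $\mu^{\mathcal A}-\mu^{\mathcal B}\sim0$.

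**(R2)** If all profiles are multiplied by a bounded, locally Lipschitz function $m$, then $\ell(m\mathcal A)\le(\sup m^2)\,\ell(\mathcal A)$.

**(R3)** If $\mathcal A,\mathcal B,\mathcal C$ have levels less than $1$, then $\limsup_{\lambda\to\infty}\ell(D_{1/\lambda}\mathcal A\cup\mathcal B\cup D_\lambda\mathcal C)<1$. Indeed, the symbols of the three dilated exact extensions eventually have disjoint supports.

**(R4)** Let $\beta_j\in H_I$, $I\subset(0,R]$, and $\sum\|\beta_j\|_*^2<\infty$. By Poisson summation, $\{[y,\beta_j]:y\in(3R)^{-1}\mathbb Z^r\}$ is exact with symbol $(3R)^r\sum\beta_j^2$.

**(R5)** A system of level less than $1$ lies in an exact system whose symbol has supremum less than $1$ and is as close to $1$ as desired on a given compact interval. To see this, adjoin to an exact extension a system as in (R4) with a suitable smooth profile.

**Lemma 2:** Let $\mathcal A,\mathcal B$ have profiles in $H_I$, $I\subset(0,R]$. Let $\phi$ be a real even Schwartz function with spectrum in $B_{4R}$ and $\hat\phi=1$ on $B_{3R}$. Define operators on $H_I$ by $T_{\mathcal A}(x)=\sum_j\phi(x-z_j)\,\eta_j\otimes\eta_j$. Then

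$$d(\mathcal A,\mathcal B)\le\sup_x\|T_{\mathcal A}(x)-T_{\mathcal B}(x)\|.$$

In particular, the level of a finite system depends continuously on its centroids and on its profiles in $H_I$.

*Proof:* Call the supremum $\tau$. Let $(e_n)$ be an orthonormal basis of $H_I$ and $k_I$ its reproducing kernel, so that $k_I(\rho,\rho)\le1$. At each $y\in(8R)^{-1}\mathbb Z^r$ place the profiles

$$(8R)^{-r/2}\big(\tau+T_{\mathcal B}(y)-T_{\mathcal A}(y)\big)^{1/2}e_n,\qquad n\ge1.$$

They form a system $\mathcal C$. The measure $\mu^{\mathcal C}_{\rho,\rho'}$ is the lattice Riemann sum of the bounded function $\tau k_I(\rho,\rho')+\phi*(\mu^{\mathcal B}_{\rho,\rho'}-\mu^{\mathcal A}_{\rho,\rho'})$, whose spectrum lies in $B_{4R}$. By Poisson summation, the Fourier transform of $\mu^{\mathcal A\cup\mathcal C}-\mu^{\mathcal B}-\tau k_I\,dz$ vanishes on $B_{3R}$. □

**Lemma 3:** If $\ell(\{[0,\eta]\})<1$, then $\ell(\{[Ly,\eta]:y\in\mathbb Z^r\})<1$ for all large $L$.

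*Proof:* Let $\{[z_j,\eta_j]\}$ be an exact system containing $[0,\eta]$, with $\sup c<1$. Choose a real $g\in C_c^\infty((-\frac12,\frac12)^r)$ with $\|g\|_2=1$ and $(\int g)^2>\sup c$, and put $\chi=|\hat g|^2$. Then $\sum_{y\in\mathbb Z^r}\chi(x-y)=1$ and $\chi(0)>\sup c$.

Consider the system $\{[z_j+Ly,\ \chi(z_j/L)^{1/2}\eta_j]\}_{j,y}$. Its measures arise from the old ones by multiplication by $\chi(\cdot/L)$ followed by periodization. This operation fixes Lebesgue measure and enlarges spectra by at most $\sqrt r/L$. Hence for large $L$ the new system is exact with the same symbol. It contains every $[Ly,\chi(0)^{1/2}\eta]$, and (R2) finishes the proof. □

The next lemma shows that low-frequency tails can be attached to a system along its linear relations at negligible cost.

**Lemma 4:** Let $\mathcal A=\{\psi_j=[z_j,\eta_j]\}$ be a system, and let $u^1,\dots,u^p\in\ell^2$ be real sequences with $\sum_ju^a_j\psi_j=0$. Let $h_1,\dots,h_p$ be profiles and put $\beta_j=\sum_au_j^ah_a$. Then

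$$d\big(\{[z_j,\eta_j+D_\lambda\beta_j]\},\ \mathcal A\cup D_\lambda\{[0,\beta_j]\}\big)\to0\quad\text{as }\lambda\to\infty.$$

*Proof:* Take $I,R,\phi$ for $\mathcal A$ as in Lemma 2. By (2) and Young's inequality, $u\mapsto\sum_ju_j\phi(\cdot-z_j)\eta_j$ is bounded from $\ell^2$ to $L^2(\mathbb R^r;H_I)$. Let $V^a(\omega,\rho)$ be the Fourier transform of the image of $u^a$. Then $V^a(\omega,|\omega|)$ is the Fourier transform of $\sum_ju_j^a\psi_j$, so it vanishes almost everywhere.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. If $g\in H^1$ vanishes at $t$ and $\delta\le1$, the Cauchy-Schwarz inequality gives

$$\|\chi((\cdot-t)/\delta)\,g\|_*^2\le C\int_{t-2\delta}^{t+2\delta}|g'|^2.$$

By dominated convergence, $E^a(\omega,\rho)=\chi((\rho-|\omega|)/\delta)V^a(\omega,\rho)$ therefore tends to $0$ in $L^2(\mathbb R^r;H_I\otimes\mathbb C)$ as $\delta\to0$. Expand it on the cube $[-4R,4R]^r$ as

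$$E^a(\omega,\cdot)=\sum_{y\in(8R)^{-1}\mathbb Z^r}e^a_y\,e^{-2\pi iy\cdot\omega}.$$

The coefficients $e_y^a\in H_I$ are real, and $s=(\sum_{a,y}\|e^a_y\|_*^2)^{1/4}\to0$.

For each nonzero $e_y^a$, adjoin to $\mathcal A$ the member $[y,-s\,e^a_y/\|e^a_y\|_*]$. Give $u^a$ the value $\|e_y^a\|_*/s$ on this member, and give the other $u^b$ the value $0$. Call the enlarged system $\mathcal A'$, and define $\beta'_j$ from the extended sequences. The new profiles have norm $s$, at most $p$ of them sit at each lattice point, and the squares of the new coefficients sum to $s^2$. By Lemma 2,

$$d(\mathcal A',\mathcal A)+d(\{[0,\beta_j']\},\{[0,\beta_j]\})=O(s^2).\tag{4}$$

Fix a small $\delta$. On $B_{3R}$, the Fourier transform of $\sum_{\mathcal A'}u_j^a\eta_j(\rho)\delta_{z_j}$ equals $V^a-E^a$, which vanishes for $||\omega|-\rho|<\delta$. For large $\lambda$, each $D_\lambda h_a$ is supported in $(0,\delta/2)$. Hence the Fourier transform of the cross term $\sum_j\eta_j(\rho)D_\lambda\beta'_j(\rho')\delta_{z_j}$ vanishes on (3), with $\delta/2$ in place of $\delta$. The same holds with $\rho,\rho'$ interchanged. Therefore

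$$d\big(\{[z_j,\eta_j+D_\lambda\beta'_j]\},\ \mathcal A'\cup\{[z_j,D_\lambda\beta'_j]\}\big)=0.$$

Finally, $d(\{[z_j/\lambda,\beta_j']\},\{[0,\beta'_j]\})\to0$ by Lemma 2, since $\sum\|\beta'_j\|_*^2<\infty$. By (R1) and (4), the upper limit of the quantity in the lemma is $O(s^2)$. Let $\delta\to0$. □

**Lemma 5:** Let $\mathcal A=\{[z_i,\eta_i]\}$ be a finite system of level less than $1$ whose Gram matrix is at most $1-\varepsilon$, where $\varepsilon>0$. Let $h_i$ be profiles vanishing beyond $R$, with

$$(3R)^r\sup_\rho\sum_ih_i(\rho)^2<\varepsilon/2,\tag{5}$$

and put $\mathcal A_\lambda=\{[z_i,\eta_i+D_\lambda h_i]\}$. Then there are systems $\mathcal B,\mathcal C$ of level less than $1$ such that $d(\mathcal A_\lambda,\mathcal B\cup D_\lambda\mathcal C)\to0$. In particular, $\ell(\mathcal A_\lambda)<1$ for large $\lambda$.

*Proof:* By (R5), choose an exact $\mathcal B\supset\mathcal A$ with $\sup c<1$ and $c\ge1-\varepsilon/2$ on the supports of the $\eta_i$. Let $Uf=(\langle f,\psi_j\rangle)_{\psi_j\in\mathcal B}$, and let $P$ be the orthogonal projection onto the closure of the range of $U$. If a sequence $x$ is supported on $\mathcal A$, Lemma 1 gives

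$$|\langle x,Uf\rangle|^2=|\langle U^*x,f\rangle|^2\le\frac{1-\varepsilon}{1-\varepsilon/2}\|x\|^2\|Uf\|^2.$$

So the compression $Q$ of $1-P$ to such sequences satisfies $Q\ge\varepsilon/2$. The sequence $u=(1-P)Q^{-1}x$ agrees with $x$ on $\mathcal A$ and satisfies $U^*u=0$ and $\|u\|^2\le2\|x\|^2/\varepsilon$.

Apply Lemma 4 to $\mathcal B$, with the sequences $u^i$ obtained from the coordinate vectors. Then $\beta_i=h_i$ on $\mathcal A$, and $\sum_j\beta_j^2\le(2/\varepsilon)\sum_ih_i^2$ pointwise. By (R4) and (5), $\mathcal C=\{[0,\beta_j]\}$ has level less than $1$. The last assertion follows from (R3). □

## III. Orthonormal basis theorem

**Theorem 1:** For each $r\ge2$ there are a real, radially symmetric, band-limited $K\in L^2(\mathbb R^r)$, centroids $z_j\in\mathbb R^r$ and smoothing factors $\sigma_j>0$ such that $\{K_{z_j,\sigma_j}\}_{j\ge1}$ is an orthonormal basis of $L^2(\mathbb R^r)$.

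The proof alternates two operations. One raises the norm of the kernel toward $1$. The other replaces an arbitrary radial function $\alpha$ by a cluster of $N$ narrow nodes, each carrying a tail of about $\alpha/\sqrt N$. Deleting thin shells from the spectrum of the kernel makes the main parts of these nodes nearly cancel, while their tails add.

A change of the kernel affects all nodes at once, so only certain corrections of the Gram matrix are available. The following quantity measures their cost. For a real symmetric matrix $E$, let $\gamma(E)$ be the infimum of the $t\ge0$ for which there are complex random variables $X_i$ with $|X_i|\le1$ and

$$E_{ij}=t\,\mathbf E\,\mathrm{Re}(X_i\overline{X_j})\qquad(i\ne j).$$

Every $t>\gamma(E)$ is attained with $|X_i|=1$: rescale the $X_i$, and then replace them by conditionally independent unimodular variables with conditional means $X_i$.

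The function $\gamma$ ignores the diagonal and is unchanged by padding with zeros. Mixing distributions shows that it is subadditive. It satisfies $\gamma(E)\le\sum_{i<j}|E_{ij}|$, so it is continuous on matrices of a fixed size.

**Lemma 6:** Fix $s,C>0$. If $E$ is an $N\times N$ symmetric matrix with $E\ge-s$ and $|E_{ij}|\le C/N$, then $\gamma(E)\le\pi s/2+O(1/N)$.

*Proof:* Put $s'=s+C/N$. The matrix with unit diagonal and off-diagonal entries $E_{ij}/s'$ is positive semidefinite, so it is the covariance of a centered Gaussian vector. By Grothendieck's identity, the signs of the coordinates have covariances $\frac2\pi\arcsin(E_{ij}/s')$. Hence

$$\gamma(E)\le\frac\pi2s'+\sum_{i<j}|E_{ij}-s'\arcsin(E_{ij}/s')|,$$

and each summand is $O(N^{-3})$. □

A *configuration* consists of a kernel $K=[0,\eta]$, with $\eta$ a nonzero profile, and a nonempty finite list of nodes $\psi_i=K_{z_i,\sigma_i}$. Let $G$ be their Gram matrix. The configuration is *good* if

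$$\ell(\{\psi_i\})<1\qquad\text{and}\qquad\gamma(-G)<1-\|K\|_2^2.\tag{6}$$

By Lemma 2, goodness survives small changes of the $\sigma_i$.

**Lemma 7:** Let a good configuration and $\theta<1$ be given. After an arbitrarily small change of the $\sigma_i$, the kernel can be replaced by a kernel $K'$ with $\|K'\|_2^2>\theta$ so that the configuration stays good. The difference $K'-K$ is orthogonal to $K$, and its spectrum lies in an arbitrarily small ball about $0$.

*Proof:* Make the numbers $s_i=\log\sigma_i$ rationally independent. For a profile $h$, let $H(h)$ be the Gram matrix of the functions $[0,D_{\sigma_i}h]$. The substitution $\tilde h(s)=(r|B_1|)^{1/2}e^{rs/2}h(e^s)$ gives

$$H(h)_{ij}=\int_{\mathbb R}\tilde h(s+s_i)\tilde h(s+s_j)\,ds.$$

Adding functions with distant supports shows that the closure of the set of these matrices is a convex cone. Long, smoothly truncated cosines show that the cone contains $(\cos\omega(s_i-s_j))$ for every $\omega$. By Kronecker's theorem it contains $(\cos(\varphi_i-\varphi_j))$ for all choices of angles $\varphi_i$.

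Choose $t>\gamma(-G)$ with $\theta<\|K\|_2^2+t<1$. The cone contains the matrix with diagonal $t$ and off-diagonal entries $-G_{ij}$. Hence there is an $h$ for which $G+H(h)$ is as close as we wish to $\|K\|_2^2+t$ times the identity. Fix $h$ so that $G+H(h)$ has norm less than $1-\varepsilon$ for some $\varepsilon>0$, has diagonal greater than $\theta$, and satisfies the second inequality in (6) with its own diagonal in place of $\|K\|_2^2$.

Take $n$ so large that the profiles $h_i=n^{-1/2}D_{\sigma_i}h$ satisfy (5). Replace $\eta$ by $\eta+n^{-1/2}D_\lambda h$. For large $\lambda$ the level remains less than $1$ by Lemma 5, and the Gram matrix tends to $G+H(h)/n$.

Perform this step $n$ times, each time with a sufficiently large $\lambda$. The intermediate Gram matrices stay below $1-\varepsilon$ because $H(h)\ge0$, so Lemma 5 applies every time. The last Gram matrix is as close as we wish to $G+H(h)$. □

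**Lemma 8:** Suppose that the nodes of a good configuration, together with further radial functions $\alpha_1,\dots,\alpha_q$, form a system $\mathcal A$ of level less than $1$. Let $0<\theta<\|K\|_2^2$, and let finitely many $f\in L^2$ be given. Then one can change $K,\alpha_2,\dots,\alpha_q$ arbitrarily little in $L^2$, change the $\sigma_i$ arbitrarily little, and add finitely many nodes $\psi'_y$, so that:

(i) $\sum_y|\langle f,\psi'_y\rangle|^2$ is arbitrarily close to $\theta|\langle f,\alpha_1\rangle|^2$ for each given $f$;

(ii) all the nodes, together with the new $\alpha_2,\dots,\alpha_q$, form a system of level less than $1$;

(iii) the new configuration is good.

The bandwidth of the kernel does not increase.

*Proof:* By translation, assume $\alpha_1=[0,\alpha]$. After a small change, all $\sigma_i$ are integer powers of one number $a>1$. Parameters will be chosen in the order $t,L,\tau,M,n,\lambda$.

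*Step 1: the first parameters.* Put $\varepsilon=1-\|K\|_2^2$ and $b=(\langle\psi_i,\alpha_1\rangle)_i$. The Gram matrix of $\mathcal A$ is strictly less than the identity, so a Schur complement gives $\|\alpha_1\|_2^2+b^T(1-G)^{-1}b\le1$. Choose $t\in(\gamma(-G),\varepsilon)$ so close to $\varepsilon$ that $\Gamma=(1-\varepsilon+t)-G$ is positive definite and

$$\theta\big(\|\alpha_1\|_2^2+b^T\Gamma^{-1}b\big)<\|K\|_2^2.\tag{7}$$

The matrix $\Gamma$ has diagonal $t$ and off-diagonal entries $-G_{ij}$.

Let $W=\sup_\vartheta L^{-r}\sum_{k\in\mathbb Z^r}\eta(|\vartheta+k|/L)^2$. These are Riemann sums whose mean over $\vartheta\in[0,1]^r$ is $\|K\|_2^2$. Thus $W\ge\|K\|_2^2$, and $W\to\|K\|_2^2$ as $L\to\infty$. By Lemma 3 we can choose $L$, then $\tau>0$, then $M\ge r$, so that with $\kappa=\sqrt{r/M}$,

$$(1+\tau)\,\ell(\{[Ly,\eta]\}_{y\in\mathbb Z^r})<1,\qquad\theta(1+\kappa^2/\tau)\le1,\qquad t+(W-\|K\|_2^2)+5\kappa<\varepsilon.\tag{8}$$

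*Step 2: the new kernel and nodes.* For large $n$ put $Y=\{1,\dots,n\}^r$, $N=n^r$ and $Q_n=[-M/n,M/n]^r$. The compact sets

$$S_n=\{|\xi|:L\xi\in\mathbb Z^r+Q_n\}\cap\operatorname{supp}\eta$$

decrease to a finite set. Define

$$m(\rho)=\min\{1,\ n\operatorname{dist}(\log\rho,\ \log S_n+\mathbb Z\log a)\}.$$

Then $m$ vanishes on $S_n$, satisfies $m(\sigma_i\rho)=m(\rho)$, and tends to $1$ almost everywhere as $n\to\infty$. The new kernel is

$$K'=\big[0,\ m\eta+\sqrt{\theta/N}\,D_\lambda(m\alpha)\big].$$

For $y\in Y$, the new node $\psi_y'$ has centroid $Ly/\lambda$ and smoothing factor $1/\lambda$. That is,

$$\psi'_y=\big[Ly/\lambda,\ D_{1/\lambda}(m\eta)+\sqrt{\theta/N}\,m\alpha\big].$$

The profiles of $\alpha_2,\dots,\alpha_q$ are multiplied by $m$.

All changes are small in $L^2$ when $n$ is large. As $\lambda\to\infty$, each $\psi'_y$ tends weakly to $\sqrt{\theta/N}\,[0,m\alpha]$. This gives (i). The assertion on the bandwidth also holds for large $\lambda$.

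*Step 3: proof of (ii).* Let $\mathcal A_\lambda$ be obtained from $m\mathcal A$ by adding $D_\lambda h_i$ to the profile of the $i$th old node, where $h_i=\sqrt{\theta/N}\,D_{\sigma_i}(m\alpha)$. Because $m(\sigma_i\rho)=m(\rho)$, this turns the old nodes into the corresponding nodes of $K'$.

By (R2), the level and the Gram matrix of $m\mathcal A$ are at most $\ell(\mathcal A)<1$, whatever $n$ is. The $h_i$ have supports in a fixed interval and tend to $0$ uniformly as $n\to\infty$. So for each large $n$, Lemma 5 gives systems $\mathcal B,\mathcal C$ of level less than $1$ with

$$d(\mathcal A_\lambda,\mathcal B\cup D_\lambda\mathcal C)\to0.\tag{9}$$

Next consider the system $\mathcal L=\{[Ly,m\eta]\}_{y\in\mathbb Z^r}\cup\{[Ly,\sqrt\tau\,m\eta]\}_{y\in\mathbb Z^r}$. Its level is less than $1$ by (8), (R1) and (R2). Let $P$ be the orthogonal projection of $\ell^2(\mathbb Z^r)$ onto the sequences whose Fourier series are supported in $\mathbb Z^r+Q_n$. Let $e=N^{-1/2}\mathbf 1_Y$. The bound $1/(4n\vartheta^2)$ for the Fejér kernel, used in each coordinate, gives

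$$\|(1-P)e\|\le\kappa.\tag{10}$$

Let $u$ equal $\sqrt\theta\,e$ on the first half of $\mathcal L$ and $-\sqrt{\theta/\tau}\,(1-P)e$ on the second. Then $\|u\|\le1$ by (8). The corresponding combination of members of $\mathcal L$ is $\sqrt\theta\sum_y(Pe)_y[Ly,m\eta]$. It is zero, because $m\eta(|\xi|)=0$ whenever $L\xi\in\mathbb Z^r+Q_n$.

Apply Lemma 4 to $\mathcal L$ with $\beta_j=u_j\,m\alpha$, and dilate by $1/\lambda$. Since $\|u\|\le1$, we have $d(\{[0,\beta_j]\},\{[0,m\alpha]\})=0$. Hence

$$d\big(\{\psi'_y\}_{y\in Y},\ D_{1/\lambda}\mathcal L\cup\{[0,m\alpha]\}\big)\to0.\tag{11}$$

The system in (ii) is $\mathcal A_\lambda$ with its member $[0,m\alpha]$ replaced by the $\psi'_y$. By (9) and (11), its distance $d$ to $D_{1/\lambda}\mathcal L\cup\mathcal B\cup D_\lambda\mathcal C$ tends to $0$. Now (R3) gives (ii).

*Step 4: proof of (iii).* Only the second inequality in (6) remains. As $\lambda\to\infty$, the Gram matrix of all the nodes tends to a matrix $G^{(n)}$. As $n\to\infty$, its block of old nodes tends to $G$, and its constant diagonal tends to $\|K\|_2^2$. Its other entries are

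$$G^{(n)}_{iy}=\sqrt{\theta/N}\,(b_n)_i,\qquad G^{(n)}_{yy'}=\frac\theta N\|[0,m\alpha]\|_2^2+\int_{\mathbb T^r}w(\vartheta)\cos2\pi(y-y')\cdot\vartheta\,d\vartheta.$$

Here $b_n\to b$, $\mathbb T^r=\mathbb R^r/\mathbb Z^r$, and $w(\vartheta)=L^{-r}\sum_k(m\eta)(|\vartheta+k|/L)^2$. We have $0\le w\le W$, $w=0$ on $Q_n$, and $\int w\to\|K\|_2^2$. It suffices to show that $\limsup_n\gamma(-G^{(n)})<\varepsilon$.

Write $\Gamma=t\,\mathbf E\,\mathrm{Re}(XX^*)$, where $X=(X_i)$ has unimodular entries. For $y\in Y$ put $X_y=-\sqrt{\theta/N}\,b_n^T\Gamma^{-1}X$. Then $|X_y|\le1$ for large $n$. Subtract from $-G^{(n)}$ the matrix $t\,\mathbf E\,\mathrm{Re}(X_\cdot\overline{X_\cdot})$ formed from the extended vector, for which $\gamma\le t$.

In the remainder the mixed block is zero, and the off-diagonal part of the old block tends to zero. For $y\ne y'$ the remaining entry is

$$\int_{\mathbb T^r\setminus Q_n}(W-w)\cos2\pi(y-y')\cdot\vartheta\,d\vartheta+\Big(WP_{yy'}-\frac{p_n}N\Big),$$

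where $p_n=\theta(\|[0,m\alpha]\|_2^2+b_n^T\Gamma^{-1}b_n)$. By (7), $p_n\le\min(W,1)$ for large $n$.

The variables $e^{2\pi iy\cdot\vartheta}$, with $\vartheta$ distributed in proportion to $W-w$ outside $Q_n$, show that the first term has $\gamma\le W-\int w$.

The matrix in parentheses has entries $O(1/N)$, since $|P_{yy'}|\le(2M)^r/N$. For a unit vector $v$, (10) gives $\langle v,e\rangle^2\le(\|Pv\|+\kappa)^2\le\|Pv\|^2+3\kappa$. So this matrix is at least $-3\kappa$, and Lemma 6 bounds its $\gamma$ by $3\pi\kappa/2+o(1)$.

Adding the contributions and using (8),

$$\limsup_n\gamma(-G^{(n)})\le t+(W-\|K\|_2^2)+5\kappa<\varepsilon.\qquad\square$$

*Proof of Theorem 1:* Let $f_1,f_2,\dots$ be dense in the unit sphere of $L^2$, and put $\theta_s=1-4^{-s}$. Begin with one node and a small nonzero smooth profile. This configuration is good by (R4).

In round $s=1,2,\dots$, first use Lemma 7 to obtain $\|K\|_2^2>\theta_s$. By (R5) and Lemma 1, there are finitely many $\alpha_1,\dots,\alpha_q$ that form with the nodes a system of level less than $1$ and satisfy

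$$\sum_i|\langle f_l,\psi_i\rangle|^2+\sum_{a=1}^q|\langle f_l,\alpha_a\rangle|^2>\theta_s\qquad(l\le s).$$

Apply Lemma 8 with $\theta=\theta_s$ a total of $q$ times, with changes so small that $\|K\|_2^2>\theta_s$ persists. If the successive errors are small enough, the resulting finite index set $J_s$ of nodes satisfies

$$\sum_{i\in J_s}|\langle f_l,\psi_i\rangle|^2>\theta_s^2\qquad(l\le s).\tag{12}$$

At each step we also retain the finitely many strict inequalities (12) from earlier rounds. In Lemma 8 this is possible because the changes are arbitrarily small. In Lemma 7 it is possible because $K'-K$ has norm at most $1$ and spectrum in an arbitrarily small ball.

In round $s$, Lemma 7 changes $K$ by at most $(1-\theta_{s-1})^{1/2}=2^{1-s}$. We make the remaining change of $K$, and the change of each $\log\sigma_i$, at most $2^{-s}$. The centroids never move. Thus the smoothing factors converge to positive limits, and the kernels converge in $L^2$ to a real, radial, band-limited $K$ with $\|K\|_2=1$.

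Every finite Gram matrix of the limiting nodes is at most the identity and has unit diagonal, so the nodes are orthonormal. By (12), $\sum_i|\langle f_l,\psi_i\rangle|^2=1$ for every $l$. Hence the nodes are complete. □

The kernel of Theorem 1 is real analytic and vanishes at infinity. Every $f\in L^2(\mathbb R^r)$ is the sum of a unique network on these nodes, with weights $\langle f,K_{z_j,\sigma_j}\rangle$. The best subnetwork of a given size keeps the weights of largest modulus, and its squared error is the sum of the squares of the others.

## IV. Exact discretization of the radial wavelet transform

In this section $\{\psi_j=[z_j,\eta_j]\}$ is an arbitrary Parseval frame of radial functions. The regularity assumed in section II is no longer imposed. Put

$$\mu_\rho=\sum_j\eta_j(\rho)^2\,\delta_{z_j}.$$

**Theorem 2:** For almost every $\rho>0$, the measure $\mu_\rho$ is uniformly bounded on unit balls, and there is $c(\rho)\in(0,1]$ such that:

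(i) $\int F\,d\mu_\rho=c(\rho)\int F\,dx$ for every Schwartz function $F$ with spectrum in $B_{2\rho}$;

(ii) $|B_\rho|\,\eta_j(\rho)^2\le c(\rho)\big(1-\int_{|\xi|>\rho}|\hat\psi_j|^2\big)$ for every $j$.

For the proof, let $\Omega=\{(\rho,\rho',\omega):|\rho-\rho'|<|\omega|<\rho+\rho'\}$. For $g\in C_c^\infty(\mathbb R^r)$ and $a\notin\operatorname{supp}g$, define a sequence by

$$v(g,a)_j=\int g(\xi)\,\eta_j(|\xi-a|)\,e^{2\pi iz_j\cdot\xi}\,d\xi.$$

Up to unimodular factors, these are the frame coefficients of the function with Fourier transform $g(\cdot+a)$. Hence $\|v(g,a)\|_{\ell^2}=\|g\|_2$.

**Lemma 9:** For every $\Theta\in C_c^\infty(\Omega)$,

$$\sum_j\int\Theta(\rho,\rho',\omega)\,\eta_j(\rho)\eta_j(\rho')\,e^{2\pi iz_j\cdot\omega}\,d\rho\,d\rho'\,d\omega=0.\tag{13}$$

Moreover, $v(g,a)\perp v(g',a')$ if $(|\xi-a|,|\xi'-a'|,\xi-\xi')\in\Omega$ for all $\xi\in\operatorname{supp}g$ and $\xi'\in\operatorname{supp}g'$.

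*Proof:* For $H=g\otimes\overline{g'}$, the polarized Parseval identity reads

$$\sum_j\iint H(\xi,\xi')\,\eta_j(|\xi|)\eta_j(|\xi'|)\,e^{2\pi iz_j\cdot(\xi-\xi')}d\xi\,d\xi'=\int H(\xi,\xi)\,d\xi.$$

It extends to every $H\in C_c^\infty(\mathbb R^{2r})$, since a Fourier expansion writes $H$ as a rapidly convergent series of such products.

Because $r\ge2$, the map $(\xi,\xi')\mapsto(|\xi|,|\xi'|,\xi-\xi')$ is a submersion from the set of linearly independent pairs onto $\Omega$. By a partition of unity, every $\Theta$ is the push-forward of a smooth $H$ compactly supported in that set. This $H$ vanishes on the diagonal, which gives (13).

Now let $F$ be a Schwartz function with $F(0)=1$ and sufficiently small spectrum. The sum $\sum_jF(z_j)v(g,a)_j\overline{v(g',a')_j}$ has the form (13). Here $\Theta$ is the push-forward of $g(\xi)\overline{g'(\xi')}\hat F(\zeta)$ under the submersion $(|\xi-a|,|\xi'-a'|,\xi-\xi'+\zeta)$. So the sum is zero. Replace $F$ by $F(\varepsilon\,\cdot)$ and let $\varepsilon\to0$. □

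*Proof of Theorem 2:* Let $\rho$ be a Lebesgue point of every $\eta_j$, and let $\hat F\in C_c^\infty(B_\rho)$. We first show that the sequence $w_j=\eta_j(\rho)F(z_j)$ satisfies

$$\|w\|\le\|F\|_2,\qquad w\perp v(g',0)\ \text{ for all }g'\in C_c^\infty(\{|\xi|>\rho\}).\tag{14}$$

The idea is to approximate the constant function $\rho$ by a zigzag made of small pieces of cones $|\xi-a|$.

Take a smooth $\chi\ge0$ with $\int\chi=1$ and support in $[-b,b]^r$, where $b<1/2$. For small $h>0$ and $k\in\mathbb Z^r$, put

$$g_k(\xi)=\hat F(hk)\,\chi(\xi/h-k),\qquad a_k=hk-(-1)^{k_1}\rho\,e_1.$$

For $\xi=h(k+y)$ with $y\in[-b,b]^r$, we have $|\xi-a_k|=\rho+(-1)^{k_1}hy_1+O(h^2)$. If $k\ne k'$ and $y,y'\in[-b,b]^r$, then

$$|k-k'+y-y'|-|(-1)^{k_1}y_1-(-1)^{k'_1}y'_1|$$

is bounded below by a positive constant depending only on $b$. There are three cases.

- If $|k_1-k_1'|\ge2$, it is at least $2-4b$.
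- If $k_1-k_1'=1$, it is at least $1+y_1-y_1'-|y_1+y_1'|\ge1-2b$. The case $k_1-k_1'=-1$ is symmetric.
- If $k_1=k_1'$, it is at least $\sqrt{(y_1-y_1')^2+(1-2b)^2}-|y_1-y_1'|$.

For small $h$, all the $g_k$ are supported in a fixed compact subset of $B_\rho$. Lemma 9 therefore shows that, for small $h$, the sequences $v(g_k,a_k)$ are orthogonal to each other and to a given $v(g',0)$. Their sum $w^h$ satisfies

$$\|w^h\|^2=h^r\|\chi\|_2^2\sum_k|\hat F(hk)|^2\to\|\chi\|_2^2\|F\|_2^2.$$

Since $\rho$ is a Lebesgue point, $\int\chi(y)\big|\eta_j(|hy\pm\rho e_1|)-\eta_j(\rho)\big|dy\to0$. Hence $w^h_j\to w_j$ for each $j$, and $w^h\to w$ weakly in $\ell^2$. As $\|\chi\|_2$ can be arbitrarily close to $1$, (14) follows.

Applying (14) to translates and dilates of a fixed $F$ gives $\mu_\rho(y+B_{1/\rho})\le C\rho^{-r}$ for all $y$. So $\rho\mapsto(\eta_j(\rho))_j$ is measurable and locally essentially bounded with values in the Hilbert space with squared norm $\sum_j(1+|z_j|)^{-r-1}x_j^2$. Restrict $\rho$ further to the Lebesgue points of this map.

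Use (13) with $\Theta=a_\varepsilon\otimes a_\varepsilon\otimes\hat F$, where $a_\varepsilon$ is a smooth approximate identity at $\rho$ and $\hat F\in C_c^\infty(B_{2\rho}\setminus\{0\})$. In the limit, $\int F\,d\mu_\rho=0$. Thus on $B_{2\rho}$ the distribution $\hat\mu_\rho$ is supported at $0$. Convolutions of $\mu_\rho$ with Schwartz functions are bounded, so no derivatives of $\delta_0$ can occur. This proves (i).

Applying (i) to $|F|^2$ gives $\|w\|^2=c(\rho)\|F\|_2^2$, so $0\le c(\rho)\le1$. If $c(\rho)=0$, then all $\eta_j(\rho)$ vanish. By completeness of the frame, this happens only on a null set.

Finally, the orthogonality in (14) gives

$$|\eta_j(\rho)F(z_j)+v(g',0)_j|^2\le c(\rho)\|F\|_2^2+\|g'\|_2^2.$$

Computing the norm of this linear functional of $(F,g')$ yields $|B_\rho|\eta_j(\rho)^2/c(\rho)+\int_{|\xi|>\rho}|\hat\psi_j|^2\le1$, which is (ii). □

The next result shows that the standard hypotheses on kernels in [1]-[3] cannot be added to Theorem 1.

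**Theorem 3:** Let $r\ge2$.

(i) If $[z,\eta]$ has norm $1$ and belongs to a Parseval frame of radial functions, then $\int_0^1\eta(t)^2dt/t=\infty$. In particular, no orthonormal basis of radial functions has an admissible member.

(ii) If $K\in L^2(\mathbb R^r)$ is radially symmetric and $\{K_{z_j,\sigma_j}\}$ is an orthonormal basis, then $\inf\sigma_j=0$, $c_K=\infty$ and $K\notin L^1(\mathbb R^r)$.

*Proof:* (i) Let $A(\rho)$ be the average of $\eta(|\xi|)^2$ over $B_\rho$. Theorem 2(ii) gives $\eta^2\le A$ almost everywhere. Hence $A'=r(\eta^2-A)/\rho\le0$, and $A(0+)>0$. On the other hand, $A(\rho)\le r\int_0^\rho\eta(t)^2dt/t$, which would tend to $0$ if the integral converged.

(ii) Let $K=[0,\eta]$. By (i), $c_K=\infty$. We need two estimates for the other assertions.

A compact subset of $L^2$ contains only boundedly many orthonormal vectors. So each ball of radius $2^k$ contains at most $C$ centroids with $2^k\le\sigma_j<2^{k+1}$, counted with multiplicity. Consequently, for all $R,T>0$,

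$$\sum_{|z_j|<R,\ \sigma_j>R}\ \int_{T<|\xi|<2T}\eta_j(|\xi|)^2d\xi\le C_1,\tag{15}$$

since the annuli $\sigma_jT<|\xi|<2\sigma_jT$ that occur have bounded overlap.

Next, take a real band-limited Schwartz function $g$ with $|g|\le1$, so concentrated near $0$ that $F=(1-|x|^2)g^2$ has positive integral $c_0$. Since $F\le\mathbf 1_{B_1}$, Theorem 2(i) applied to $F(\cdot/R)$ gives

$$\mu_\rho(B_R)\ge c_0\,c(\rho)R^r\quad\text{whenever }R\rho\text{ is large}.\tag{16}$$

Suppose that $\inf\sigma_j>0$. Then at most $C_2R^r$ nodes have $|z_j|<R$ and $\sigma_j\le R$. By Theorem 2(ii), each contributes at most $c(\rho)/|B_\rho|$ to $\mu_\rho(B_R)$. Fix $T$ with $C_2/|B_T|\le c_0/2$. Then (15) and (16) give

$$\tfrac12c_0R^r\int_{T<|\xi|<2T}c(|\xi|)\,d\xi\le C_1$$

for all large $R$, which contradicts $c>0$. Hence $\inf\sigma_j=0$.

Suppose now that $K\in L^1$. Then $\eta$ is continuous on $[0,\infty)$ and tends to $0$ at infinity, and $\eta(0)^2=A(0+)>0$. Theorem 2(ii) gives $c(\rho)\ge\eta(\sigma_j\rho)^2/A(\sigma_j\rho)$. Letting $\sigma_j\to0$ shows that $c=1$ almost everywhere.

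Finiteness of $\mu_\rho(B_1)$ for one small $\rho$ implies that $\sum\sigma_j^r<\infty$, the sum being over the nodes with $|z_j|<1$ and $\sigma_j\le1$. By dominated convergence, these nodes contribute $o(1)$ to $\mu_\rho(B_1)$ as $\rho\to\infty$. By (15), the other nodes contribute $O(T^{-r})$ on average over $T<|\xi|<2T$. This contradicts (16) with $R=1$. □

We turn to the number of nodes in a tight frame. Let $\Delta_r$ be the Cohn-Elkies bound [13] for the density of sphere packings in $\mathbb R^r$. It is the infimum of $|B_1|f(0)/\hat f(0)$ over the real, continuous, integrable, positive definite $f$ with $\hat f(0)>0$ and $f(x)\le0$ for $|x|\ge2$.

It is known that $\Delta_r\le2^{-(0.599-o(1))r}$ [15]. Also, $\Delta_8=\pi^4/384$ and $\Delta_{24}=\pi^{12}/12!$ are the packing densities of the $E_8$ and Leech lattices [16], [17].

**Theorem 4:** Let $r\ge2$.

(i) In a Parseval frame of radial functions, let $Z_\rho$ be the set of centroids of the members whose Fourier transforms do not vanish almost everywhere on $B_\rho$. Then for every $\rho>0$,

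$$\liminf_{R\to\infty}\ \inf_y\frac{\#(Z_\rho\cap(y+B_R))}{|B_R|}\ge\frac{|B_\rho|}{\Delta_r}.$$

For $r=8$ and $r=24$ and any given $\rho$, equality holds for a Parseval frame of nodes of one admissible kernel.

(ii) Let $K$ be the Gaussian or one of its iterated Laplacians, such as the Mexican hat. Then no countable family $\{\sqrt{w_j}\,K_{z_j,\sigma_j}\}$ with $w_j>0$ is a Parseval frame.

*Proof:* (i) Fix $\rho_1<\rho$. For almost every $\rho'\in(\rho_1,\rho)$, the measure $\mu=\mu_{\rho'}/c(\rho')$ is carried by $Z_\rho$, and $\hat\mu=\delta_0$ on $B_{2\rho'}$. Dilate a function $f$ from the definition of $\Delta_r$ so that $f\le0$ outside $B_{2\rho_1}$.

Let $\chi\ge0$ be a band-limited Schwartz function, and put $\nu=\chi((\cdot-y)/R)\,\mu$. For large $R$, the Fourier transforms of $\nu$ and $\chi((\cdot-y)/R)$ agree on $B_{2\rho_1}$. Since $\hat f\ge0$ and $f\le f(0)$,

$$\hat f(0)\sum_z\nu(\{z\})^2\le\iint\hat f(z-z')\,d\nu(z)\,d\nu(z')=\int f|\hat\nu|^2\le f(0)R^r\|\chi\|_2^2.$$

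The measures $R^{-r}\mu(y+R\,\cdot)$ are uniformly bounded on unit balls, and their Fourier transforms equal $\delta_0$ on $B_{2\rho'R}$. So they tend vaguely to Lebesgue measure, however $y$ depends on $R$. Thus $R^{-r}\nu(y+B_R)\to\int_{B_1}\chi$ uniformly in $y$. By the Cauchy-Schwarz inequality,

$$\#(Z_\rho\cap(y+B_R))\ge(1-o(1))\,R^r\,\frac{\hat f(0)}{f(0)}\,\frac{(\int_{B_1}\chi)^2}{\|\chi\|_2^2}.$$

Let $\chi$ tend to $\mathbf 1_{B_1}$ in $L^2$, optimize over $f$, and let $\rho_1\to\rho$. This gives the bound.

For equality we may take $\rho=1$. Let $\Lambda$ be the dual of the $E_8$ or Leech lattice scaled to minimal distance $2$. Then $\Lambda$ has $|B_1|/\Delta_r$ points per unit volume. Let $\eta=\operatorname{covol}(\Lambda)^{1/2}\mathbf 1_{(1/2,1)}$. By Parseval's identity for Fourier series, the nodes $K_{2^ky,2^k}$, with $y\in\Lambda$ and $k\in\mathbb Z$, form a Parseval frame. For this frame $Z_1=\Lambda$.

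(ii) Up to normalization, $\eta(\rho)=\rho^{2p}e^{-\rho^2/2}$ for an integer $p\ge0$. Suppose that the family is a Parseval frame. Let $\hat F\in C_c^\infty(\mathbb R^r)$ with $\int F=0$. By Theorem 2, the series

$$\sum_jw_j\,\sigma_j^{r+4p}\,F(z_j)\,e^{-\sigma_j^2s}$$

converges absolutely for almost every $s>0$. It is therefore analytic for $\operatorname{Re}s>0$. By Theorem 2(i) it vanishes for almost every large $s$, and so it vanishes identically.

It follows that $\mu_\rho$ is a multiple of Lebesgue measure. But $\mu_\rho$ is nonzero and purely atomic, a contradiction. □

## V. Concluding remarks

We have shown that, in two or more dimensions, the hidden nodes of one radial kernel can form an orthonormal basis. Such a basis cannot come from discretizing (1), because its kernel is not admissible. It also cannot use a common smoothing factor.

Exact discretizations of (1) exist for some kernels, but they are always redundant. The nodes that respond to frequencies in $B_\rho$ must have at least $1/\Delta_r$ times the Nyquist density $|B_\rho|$. This factor is about $3.94$ for $r=8$ and about $518$ for $r=24$.

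The kernel of Theorem 1 is produced by a limiting process and is necessarily not integrable, so it is not offered as a practical design. Three questions remain open. We do not know whether such a kernel can belong to $L^p$ for some $1<p<2$. We have not characterized the admissible kernels for which (1) has an exact discretization. Finally, Theorem 2 does not apply to the elliptic class $E(K)$ of [1], and we do not know whether an admissible radial kernel can generate an orthonormal basis there.
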